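# On the Interlaced Solution of Factorized Linear Systems: Partial Condition Numbers Govern Two Factors but Not Three

Claude

*Autonomous unpublished manuscript*

**Abstract:** Interlaced methods solve $UVx=b$ by working on the factors in turn, so that each factor is used only as often as its own conditioning requires. We determine how far this principle extends when cost is counted in matrix-vector products in exact arithmetic. The partial condition number of a factor is the reciprocal of the smallest relative change in that factor alone that makes the system singular. Given upper bounds on the conditioning, a new deterministic method solves every nonsingular system built linearly from two black-box matrices and any known ones. It uses each black box in proportion to its own partial condition number, up to logarithmic factors, and no symmetry or definiteness is required. The method covers nonsingular products $UV$ with any inner dimension, and Tikhonov-regularized inconsistent systems of any shape and rank. Linear dependence on each partial condition number is necessary in the worst case. For three factors the principle is false. There are square products $A_1A_2A_3$ of large dimension, with all partial condition numbers at most $\kappa$, on which every randomized algorithm needs $\Omega(\kappa^{1+1/72})$ products to reach relative error $1/2$.

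**Keywords:** factorized linear system, interlaced iteration, partial condition number, matrix-vector complexity, lower bound

**MSC:** 65F10, 65F35, 15A12, 68Q17

## 1. Introduction

We study iterative methods for the factorized linear system

$$UVx=b, \tag{1}$$

where $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{k\times n}$ can be applied to vectors but $A=UV$ is not formed. The usual approach alternates between the subsystems

$$Uy=b,\qquad Vx=y. \tag{2}$$

The costs of the two subsystems add, whereas the condition numbers of the factors may multiply in $A$.

Ma et al. [1] introduced this interlacing with Kaczmarz steps. Gauss-Seidel [2], greedy [3], average block [4] and regularized [5] variants followed, and Zhang et al. [6] recently added average block and greedy block Gauss-Seidel steps. These methods solve the first subsystem without regard to the second. As observed in [1], this generally gives the wrong answer if $U$ is wide, or if both factors are tall and (1) is inconsistent. In optimization, separate bounds for the calls to different oracles are known for gradient sliding [7, 8], affinely constrained problems [9] and multiblock saddle point problems [10]. Those results rely on convexity or monotonicity. For a single matrix with condition number $\kappa$, Dereziński et al. [11] and Shamir [12] show that order $\kappa\log(1/\varepsilon)$ products are necessary.

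The question behind interlacing is whether each factor can always be used only as often as its own conditioning requires. For a square nonsingular product $A=A_1\cdots A_L$ of possibly rectangular factors, define the *partial condition numbers*

$$\kappa_i=\|A_i\|\,\|A_{i+1}\cdots A_L\,A^{-1}A_1\cdots A_{i-1}\|. \tag{3}$$

Then $1/\kappa_i$ is the smallest relative change in $A_i$ alone that makes $A$ singular. For square factors, $\kappa_i$ is the ordinary condition number of $A_i$.

We show that the answer is yes for two factors and no for three.

- **Two factors.** Given upper bounds on the conditioning, the Swept-Weight Interlacing (SWI) method uses $O(\kappa_1)$ products with the first factor and $O(\kappa_2)$ with the second, up to logarithmic factors. The same holds for every nonsingular system that depends linearly on two black-box matrices, when work with known matrices is not counted (Theorem 1). This is so even when a joint perturbation far smaller than $1/\kappa_1$ and $1/\kappa_2$ makes the system singular.
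- **Necessity.** Whatever the coupling between the two matrices, linear dependence on $\kappa_i$ is necessary in large dimension, even if the other matrix is known (Theorem 2).
- **Three factors.** In large dimension, products of three factors with $\kappa_1,\kappa_2,\kappa_3\le\kappa$ can require $\Omega(\kappa^{1+1/72})$ matrix-vector products from every randomized algorithm (Theorem 3).

Section 2 fixes the model and notation. Section 3 presents the SWI method, proves its convergence and applies it to (1). Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Notation and preliminaries

All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $G^\dagger$ for the pseudoinverse, $\preceq$ for the semidefinite order, and $\|v\|_Q^2=v^TQv$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A *product with* a black-box matrix means one multiplication of a vector by that matrix or by its transpose. Arithmetic is exact, and only products are counted. In the lower bounds, an algorithm has a fixed budget of products and may be adaptive and randomized.

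A *two-block system* is a nonsingular system

$$Kw=c,\qquad K=K_0+B_1A_1C_1+B_2A_2C_2, \tag{4}$$

where $K_0,B_i,C_i$ are known and $A_1,A_2$ are black boxes with $\|A_i\|\le1$. Its partial condition numbers are

$$\kappa_i=\|C_iK^{-1}B_i\|. \tag{5}$$

The matrix $K+B_i\Delta C_i$ is singular exactly when $I+\Delta C_iK^{-1}B_i$ is singular. The smallest such $\Delta$ therefore has norm $1/\kappa_i$, a standard fact about structured perturbations [13]. The overall conditioning enters only through the logarithm of a number

$$\Lambda\ge\max\{2,\ \|K^{-1}\|,\ \|B_1\|,\ \|B_2\|,\ \|C_1\|,\ \|C_2\|\}. \tag{6}$$

Table 1 lists two examples. The first is (2) with $m=n$, and there (5) agrees with (3) when $\|U\|=\|V\|=1$.

**Table 1.** Examples of two-block systems

| System | $K$ | $\kappa_1$ | $\kappa_2$ |
|---|---|---|---|
| Square product $A=UV$ | $\begin{pmatrix}0&U\\V&-I\end{pmatrix}$ | $\Vert VA^{-1}\Vert$ | $\Vert A^{-1}U\Vert$ |
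| Two systems with known coupling | $\begin{pmatrix}A_1&K_{12}\\K_{21}&A_2\end{pmatrix}$ | $\Vert (K^{-1})_{11}\Vert$ | $\Vert (K^{-1})_{22}\Vert$ |

Partial condition numbers do not control the condition number of $K$, even after the best rescaling of its blocks.

**Example 1** For $0<t\le1$ let

$$U=\begin{pmatrix}1&0&0\\0&0&t\end{pmatrix},\qquad V=\begin{pmatrix}t&0\\1&0\\0&t\end{pmatrix}.$$

Then $A=\operatorname{diag}(t,t^2)$, and both numbers (3) are at most $\sqrt2/t$. Changing the entries $U_{22}$ and $V_{12}$ to $t^{3/2}$ makes the product singular. Hence every scalar rescaling of the two block rows and two block columns of $K$ has condition number at least $t^{-3/2}$.

Condition number bounds for a fixed scaling are thus limited by the joint distance to singularity, whose reciprocal is Doyle's structured singular value [14]. Our method avoids this limit by varying the scaling.

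We also recall the Chebyshev estimate [15]. For $0<\lambda_-\le\lambda_+$ and $0<\eta<1$, there is a polynomial $p$ such that

$$|1-\lambda p(\lambda)|\le\eta\ \text{ on }[\lambda_-,\lambda_+],\qquad \deg p=O\big(\sqrt{\lambda_+/\lambda_-}\,\log(2/\eta)\big). \tag{7}$$

## 3. The SWI method

The method is listed in Algorithm 1. It is given $\Lambda$ and bounds $\bar\kappa_i\ge\max\{1,\kappa_i\}$. Since $\kappa_i\le\Lambda^3$, we may assume $\bar\kappa_i\le\Lambda^3$. Set

$$g=\Lambda^3,\qquad \ell=1+\lceil4\log_2(4g)\rceil,\qquad s_j=\frac{2^{j/2}}{4g},\qquad \eta=\frac1{32\sqrt\ell},\qquad \theta_i=\frac{\bar\kappa_i}{\eta}.$$

Thus $s_0=1/(4g)$ and $s_{\ell-1}\ge4g$.

The iterate is a triple $\xi=(w,y_1,y_2)$, where $y_i$ stands in for $A_iC_iw$. It always satisfies the known equation

$$K_0w+B_1y_1+B_2y_2=c. \tag{8}$$

Let $\mathcal K$ be the space of solutions of (8) with $c=0$. The scaled residuals of the two subsystems are

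$$\rho_i(\xi)=\theta_i(A_iC_iw-y_i),\qquad \rho=(\rho_1,\rho_2).$$

For a weight $s>0$, a correction $\xi'=(w',y_1',y_2')\in\mathcal K$ is chosen to reduce

$$\|\rho_1(\xi+\xi')\|^2+\|C_1w'\|^2+s^2\Big(\|\rho_2(\xi+\xi')\|^2+\|C_2w'\|^2\Big). \tag{9}$$

The *energy norm* of $\xi'$ is the square root of the quadratic part of (9).

**Algorithm 1** The SWI method

Input: the system (4), $\bar\kappa_1$, $\bar\kappa_2$, $\Lambda$, and the number of sweeps $T$.

Output: $w$.

1. Let $\xi$ be the solution of (8) of least norm.
2. For $t=1,\dots,T$, and within each sweep for $j=0,\dots,\ell-1$, do Steps 3 and 4.
3. Compute $\xi'\in\mathcal K$ approximating the minimizer of (9) for $s=s_j$, with relative error at most $\eta$ in the energy norm.
4. Replace $\xi$ by $\xi+\xi'$.
5. Return the component $w$ of $\xi$.

The analysis rests on two lemmas. The first is a quadratic form of the sliding idea [7, 8].

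**Lemma 1** Step 3 can be carried out with $O(\theta_i\log(1/\eta))$ products with $A_i$, for $i=1,2$ simultaneously.

**Proof.** Put $\sigma_1=1$ and $\sigma_2=s$. Give $\mathcal K$ the known inner product whose squared norm is

$$\sum_i\sigma_i^2\big(\|C_iw\|^2+\|y_i\|^2\big).$$

It is definite: if $C_iw=0$ and $y_i=0$ for both $i$, then $Kw=K_0w=0$, so $w=0$.

In this inner product, the quadratic part of (9) is represented by $H=H_0+H_1+H_2$. Here $H_0$ represents $\sum_i\sigma_i^2\|C_iw\|^2$ and is known. The operator $H_i$ represents $\sigma_i^2\|\rho_i\|^2$, and applying it costs two products with $A_i$. From $\|A_i\|\le1$, $\theta_i\ge1$ and $\|y_i\|^2\le2\|C_iw\|^2+2\|A_iC_iw-y_i\|^2$, we get

$$0\preceq H_0\preceq I,\qquad 0\preceq H_i\preceq2\theta_i^2I,\qquad H\succeq I/3.$$

The minimizer solves $H\xi'=f$, where computing $f$ costs two products with each block.

These bounds are symmetric in the two blocks, so assume $\theta_1\le\theta_2$. Let $P=\theta_1^2I+H_2$. Then

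$$P/(4\theta_1^2)\preceq H\preceq3P,\qquad \theta_1^2I\preceq P\preceq3\theta_2^2I.$$

By (7), some polynomial $\tilde P$ in $P$, of degree $O(\theta_2/\theta_1)$, satisfies $\frac12P^{-1}\preceq\tilde P\preceq\frac32P^{-1}$. The operator $\tilde PH$ is self-adjoint in the energy inner product, with spectrum in $[1/(8\theta_1^2),\,9/2]$.

Take $p$ from (7) for this interval. Then $p(\tilde PH)\tilde Pf$ has relative energy error at most $\eta$. Computing it takes $O(\theta_1\log(1/\eta))$ applications of $\tilde PH$. Each uses two products with $A_1$ and $O(\theta_2/\theta_1)$ products with $A_2$. □

We next describe a step in terms of the residual. Equation (8) gives

$$w-K^{-1}c=K^{-1}B_1\rho_1/\theta_1+K^{-1}B_2\rho_2/\theta_2. \tag{10}$$

Let $F$ be the block matrix with $F_{ij}=C_iK^{-1}B_j/\theta_j$. Then $\|F_{ii}\|\le\eta$, while the off-diagonal blocks are only known to have norm at most $g$. Put

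$$X=F_{21}^TF_{21},\qquad Y=F_{12}^TF_{12},\qquad Q_s=\operatorname{diag}(I+s^2X,\ I+s^{-2}Y),\qquad R_s=I-Q_s^{-1}.$$

With $S=\operatorname{diag}(I,sI)$, define

$$|\rho|_s^2=\|\rho_1\|^2+s^2\|\rho_2\|^2+\|F_{12}\rho_2\|^2,\qquad \Delta_s(\rho)=\|Q_s^{-1/2}S\rho\|.$$

**Lemma 2** A step with weight $s$ changes the residual $\rho$ into $R_s\rho+e$, where

$$|R_s\rho|_{\sqrt2s}^2\le|\rho|_s^2-\Delta_s(\rho)^2,\qquad |e|_{\sqrt2s}\le8\eta\,\Delta_s(\rho). \tag{11}$$

**Proof.** The three quadratic forms in the first inequality are diagonal in eigenbases of $X$ and $Y$. For eigenvalues $x\ge0$ of $X$ and $y\ge0$ of $Y$, the inequality follows from

$$\Big(\frac{s^2x}{1+s^2x}\Big)^2\le1-\frac1{1+s^2x},\qquad (2s^2+y)\frac{y^2}{(s^2+y)^2}\le y\le s^2+y-\frac{s^2}{1+y/s^2}.$$

For the second inequality, note that $\xi'\mapsto\delta=\rho(\xi')$ is a bijection from $\mathcal K$ onto the residual space. Its inverse is

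$$w'=\sum_jK^{-1}B_j\delta_j/\theta_j,\qquad y_i'=A_iC_iw'-\delta_i/\theta_i.$$

In particular, $(C_1w',C_2w')=F\delta$. So (9) equals $\|S(\rho+\delta)\|^2+\|SF\delta\|^2$. Its minimizer $\delta_\star$ satisfies

$$S\delta_\star=-Q^{-1}S\rho,\qquad Q=I+(SFS^{-1})^T(SFS^{-1}),$$

and the energy norm of $\xi'$ is $\|S\delta\|_Q$.

Write $SFS^{-1}=F_0+E$ with $E=\operatorname{diag}(F_{11},F_{22})$. Then $\|E\|\le\eta$ for every $s$, and $I+F_0^TF_0=Q_s$. We have $Q-Q_s=F_0^TE+E^TF_0+E^TE$, and both $Q_s^{-1/2}$ and $F_0Q_s^{-1/2}$ are contractions. Therefore

$$(1-3\eta)Q_s\preceq Q\preceq(1+3\eta)Q_s.$$

It follows that

$$\|(Q^{-1}-Q_s^{-1})S\rho\|_{Q_s}\le\frac{3\eta}{1-3\eta}\Delta_s(\rho).$$

The computed correction $\delta$ satisfies $\|S(\delta-\delta_\star)\|_Q\le\eta\|Q^{-1/2}S\rho\|$, so

$$\|S(\delta-\delta_\star)\|_{Q_s}\le\frac{\eta}{1-3\eta}\Delta_s(\rho).$$

Since $S$ commutes with $Q_s$, we have $Se=S(\delta-\delta_\star)-(Q^{-1}-Q_s^{-1})S\rho$. Finally,

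$$|e|_{\sqrt2s}\le\sqrt2\,|e|_s\le\sqrt2\,\|Se\|_{Q_s}\le\frac{4\sqrt2\,\eta}{1-3\eta}\Delta_s(\rho)\le8\eta\,\Delta_s(\rho).\qquad\square$$

**Remark 1** The map $R_s$ nearly annihilates $\rho_1$ when $s$ is small and $\rho_2$ when $s$ is large. The error $e$, however, is controlled only in a norm that depends on $s$. Raising $s$ gradually allows each step to pay for the next change of norm. Geometric parameter cycles are familiar from alternating direction methods [16], where they serve to cover a spectrum.

We can now bound the cost of the SWI method.

**Theorem 1** Consider a two-block system (4), with given $\Lambda$ as in (6) and $\bar\kappa_i\ge\max\{1,\kappa_i\}$. Let $0<\varepsilon<1$. After $T=O(\log(\Lambda/\varepsilon))$ sweeps, Algorithm 1 returns $w$ with $\|w-K^{-1}c\|\le\varepsilon\|c\|$. For $i=1,2$, the number of products with $A_i$ is

$$O\big(\bar\kappa_i\log^2\Lambda\,\log(\Lambda/\varepsilon)\big). \tag{12}$$

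**Proof.** We show that each sweep halves $|\rho|_{s_0}$. Let $\rho^0,\dots,\rho^\ell$ be the residuals during a sweep, so that $\rho^{j+1}=R_{s_j}\rho^j+e^j$. Put $\psi_j=|\rho^j|_{s_j}$ and $\Delta_j=\Delta_{s_j}(\rho^j)$. By (11),

$$\psi_{j+1}^2\le\psi_j^2-\Delta_j^2+16\eta\psi_j\Delta_j+64\eta^2\Delta_j^2\le(1+256\eta^2)\psi_j^2-\tfrac12\Delta_j^2.$$

Here we used $16\eta\psi_j\Delta_j\le256\eta^2\psi_j^2+\Delta_j^2/4$ and $64\eta^2\le1/4$. Since $256\eta^2=1/(4\ell)$, iterating gives

$$\sum_{j<\ell}\Delta_j^2\le2\exp(1/4)\,\psi_0^2\le3\psi_0^2. \tag{13}$$

Each $R_{s_j}$ is diagonal in eigenbases of $X$ and $Y$, with entries in $[0,1]$. It is therefore a contraction in $|\cdot|_{s_0}$. The first block of $R_{s_0}$ has norm at most $s_0^2g^2=1/16$. The second block of $R_{s_{\ell-1}}$ has norm at most $g^2/s_{\ell-1}^2\le1/16$. So the product of all the $R_{s_j}$ has norm at most $1/16$ in $|\cdot|_{s_0}$.

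Unroll the recursion and use $|e^j|_{s_0}\le|e^j|_{s_{j+1}}$. By (11), (13) and the Cauchy-Schwarz inequality,

$$|\rho^\ell|_{s_0}\le\frac{\psi_0}{16}+8\eta\sum_{j<\ell}\Delta_j\le\Big(\frac1{16}+\frac{\sqrt3}4\Big)\psi_0<\frac12|\rho^0|_{s_0}.$$

The triple with $w=K^{-1}c$ and $y_i=A_iC_iw$ satisfies (8) and has norm at most $2\Lambda^2\|c\|$. The starting triple is no longer than this one. As $g$ and $\theta_i$ are at most $\Lambda^{O(1)}$, the starting residual satisfies $|\rho|_{s_0}\le\Lambda^{O(1)}\|c\|$. By (10), $\|w-K^{-1}c\|\le2\Lambda^2|\rho|_{s_0}/s_0$. Hence $O(\log(\Lambda/\varepsilon))$ sweeps suffice.

By Lemma 1, one sweep uses $O(\bar\kappa_i\ell^{3/2}\log\ell)$ products with $A_i$. Since $\ell=O(\log\Lambda)$, this proves (12). □

We now return to (1), starting with square products.

**Corollary 1** Let $\|U\|=\|V\|=1$, and let $A=UV$ be square and nonsingular, with any inner dimension. Suppose bounds $\bar\kappa_1\ge\|VA^{-1}\|$ and $\bar\kappa_2\ge\|A^{-1}U\|$ are given. Then $A^{-1}b$ can be computed to relative error $\varepsilon$ with the numbers of products in (12), where $\Lambda=3\bar\kappa_1\bar\kappa_2$.

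**Proof.** Use the first system of Table 1, with $w=(x,y)$ and $c=(b,0)$. Then

$$K^{-1}=\begin{pmatrix}A^{-1}&A^{-1}U\\VA^{-1}&VA^{-1}U-I\end{pmatrix}.$$

We have $\bar\kappa_i\ge1$ and $A^{-1}=(A^{-1}U)(VA^{-1})$, so $\|K^{-1}\|\le3\bar\kappa_1\bar\kappa_2$. Apply Theorem 1 and note that $\|b\|\le\|A^{-1}b\|$. □

For inconsistent systems, let $0<\lambda\le1$ and put

$$M=(AA^T+\lambda^2I)^{-1},\qquad N=(A^TA+\lambda^2I)^{-1},\qquad x_\lambda=NA^Tb.$$

The vector $x_\lambda$ minimizes $\|Ax-b\|^2+\lambda^2\|x\|^2$.

**Corollary 2** Let $U,V$ have any shapes and ranks, with $\|U\|,\|V\|\le1$. Suppose we are given

- a bound $\mu_U\ge1$ on a specified one of $\|VN^{1/2}\|$ and $\|M^{1/2}\|$, and
- a bound $\mu_V\ge1$ on a specified one of $\|M^{1/2}U\|$ and $\|N^{1/2}\|$.

Then $x_\lambda$ can be computed to error $\varepsilon\|b\|$ with $O(\mu_U\log^3\frac2{\lambda\varepsilon})$ products with $U$ and $O(\mu_V\log^3\frac2{\lambda\varepsilon})$ products with $V$.

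**Proof.** Take $w=(r,x,y,z)$ and the system

$$\lambda r+Uy=c_1,\qquad V^Tz-\lambda x=c_2,\qquad Vx-y=c_3,\qquad U^Tr-z=c_4.$$

With $f=c_1+Uc_3$ and $f'=c_2+V^Tc_4$, its solution has

$$x=N(A^Tf-\lambda f'),\qquad r=M(\lambda f+Af').$$

Thus $\|K^{-1}\|=O(1/\lambda)$, and $c=(b,0,0,0)$ gives $x=x_\lambda$.

For a parameter $\alpha>0$, take $A_1=\operatorname{diag}(U,U^T)$, $C_1w=(y,\alpha r)$ and $B_1(u,u')=(u,0,0,u'/\alpha)$. Then

$$C_1K^{-1}B_1=\begin{pmatrix}VNA^T&-\lambda VNV^T/\alpha\\ \alpha\lambda M&MAV^T\end{pmatrix}.$$

We have $MA=AN$, and the matrices $AN^{1/2}$, $M^{1/2}A$, $\lambda^2M$ and $\lambda^2N$ are contractions. If $\|VN^{1/2}\|\le\mu_U$, choose $\alpha=\lambda\mu_U$. If $\|M^{1/2}\|\le\mu_U$, choose $\alpha=1/(\lambda\mu_U)$. In either case all four blocks have norm at most $\mu_U$, so $\kappa_1\le2\mu_U$.

The same argument for $A^T=V^TU^T$, with $A_2=\operatorname{diag}(V^T,V)$, gives $\kappa_2\le2\mu_V$. We may assume $\mu_U,\mu_V\le1/\lambda$. Theorem 1 then applies with $\Lambda=O(1/\lambda)$. □

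**Remark 2** Since $\|x_\lambda-A^\dagger b\|\le\lambda^2\|A^\dagger\|^3\|b\|$, a small $\lambda$ gives the least squares solution of least norm. If $\operatorname{rank}A=\min\{m,k,n\}$, the values in Table 2 are admissible for every $\lambda$, so $\lambda$ affects only the logarithm. The first row follows from $V=U^\dagger A$ and $U=AV^\dagger$. The second follows from $N\preceq(A^TA)^{-1}$, and the third from $M\preceq(AA^T)^{-1}$. The first row is the main setting of [1]. When $U$ has full column rank, the second is comparable to the bounds for affine constraints in [9].

**Table 2.** Admissible values in Corollary 2

| Smallest dimension | $\mu_U$ | $\mu_V$ |
|---|---|---|
| $k$ | $\Vert U^\dagger\Vert$ | $\Vert V^\dagger\Vert$ |
| $n$ | $\Vert VA^\dagger\Vert$ | $\Vert A^\dagger\Vert$ |
| $m$ | $\Vert A^\dagger\Vert$ | $\Vert A^\dagger U\Vert$ |

**Remark 3** In both corollaries, the known matrices consist of a fixed number of blocks that are multiples of identity matrices. The uncounted work is therefore $O(m+n+k)$ arithmetic operations per product.

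## 4. Lower bounds

Both lower bounds hide a chain of random rotations in the system. Let $O_1,\dots,O_\nu$ be independent Haar-distributed orthogonal matrices of order $D$. Fix a unit vector $z_0$ and put $z_a=O_az_{a-1}$.

In one *round*, an algorithm chooses at most $h$ vectors for every $a$, using only the answers from earlier rounds. It then has each vector multiplied by $O_a$ or $O_a^T$. The next lemma says that a round advances along the chain by at most one link. Its proof uses the standard conditioning argument for Haar matrices, as in [11].

**Lemma 3** Fix $\nu,h\ge1$ and $\delta>0$, and let $D$ be sufficiently large. If $q<a\le\nu$, then any vector $\hat z$ computed in $q$ rounds satisfies

$$\mathbb P\big(\|\hat z-z_a\|^2<3/4\big)\le\delta.$$

**Proof.** Condition on the internal randomness of the algorithm. Let $\mathcal T_q$ be the transcript of the first $q$ rounds. Let $P_a^q$ be the orthogonal projection onto the span of the inputs to $O_a$ and the outputs of $O_a^T$ in these rounds. Its rank is at most $r=h\nu$, and we take $D\ge2r$.

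Given $\mathcal T_q$, the matrices $O_a$ are independent. Each is known on the range of $P_a^q$, and is a uniformly distributed isometry between the remaining orthogonal complements. This follows by induction on single products, since fixing the image or preimage of one vector under a uniform isometry leaves a uniform isometry of the complements.

Put $\Sigma_a^q=\mathbb E[z_az_a^T\mid\mathcal T_q]$. Given $\mathcal T_q$ and $z_{a-1}$, the vector $O_a(I-P_a^q)z_{a-1}$ is uniform on a centered sphere of radius at most one, in a space of dimension at least $D/2$. Hence

$$\mathbb E\|\Sigma_a^q\|\le\mathbb E\|P_a^qz_{a-1}\|^2+2/D.$$

For $q\ge1$, the projection $P_a^q$ is determined by $\mathcal T_{q-1}$ and $O_a$. Given $\mathcal T_{q-1}$, it is therefore independent of $z_{a-1}$, and

$$\mathbb E\|P_a^qz_{a-1}\|^2=\mathbb E\operatorname{tr}\big(P_a^q\Sigma_{a-1}^{q-1}\big)\le r\,\mathbb E\|\Sigma_{a-1}^{q-1}\|.$$

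Since $\Sigma_a^0=I/D$ for $a\ge1$, induction gives $\mathbb E\|\Sigma_a^q\|\le2(q+1)r^q/D$ whenever $a>q$.

The event $\|\hat z-z_a\|^2<3/4$ forces $\hat z\ne0$ and $(\hat z^Tz_a)^2/\|\hat z\|^2>1/4$. By Markov's inequality, its probability is at most $4\,\mathbb E\|\Sigma_a^q\|$, which tends to zero as $D\to\infty$. □

We first transfer the single-matrix lower bound [11, 12] to an arbitrary coupling.

**Theorem 2** Take any two-block system with $\kappa_1\ge4$, let $\Lambda$ satisfy (6), and let $0<\varepsilon<\Lambda^{-2}$. Replace $K_0,B_i,C_i,A_2$ by their Kronecker products with a sufficiently large identity, and regard all of them as known. There are a right-hand side $c$ and a random first block $A_1'$ such that the resulting matrix $K'$ always satisfies

$$\|A_1'\|\le3,\qquad \|K'^{-1}\|\le\Lambda^4,\qquad \|(C_1\otimes I)K'^{-1}(B_1\otimes I)\|\le\kappa_1.$$

Every algorithm that achieves $\|w-K'^{-1}c\|\le\varepsilon\|c\|$ with probability at least $1/2$ uses at least

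$$\nu=\Big\lfloor\frac{\kappa_1}4\log\frac1{\Lambda^2\varepsilon}\Big\rfloor$$

products with $A_1'$.

**Proof.** Assume $\nu\ge1$, and write $\kappa=\kappa_1$ and $\gamma=1-2/\kappa$. Define $\Gamma$ on $(\mathbb R^D)^{\nu+1}$ by

$$(\Gamma x)_0=x_0/2,\qquad (\Gamma x)_a=(x_a-\gamma O_ax_{a-1})/2.$$

Then $\|\Gamma\|\le1$ and $\|\Gamma^{-1}\|\le\kappa$. For $b=(z_0,0,\dots,0)$, the last block of $\Gamma^{-1}b$ is $2\gamma^\nu z_\nu$.

Let $G=C_1K^{-1}B_1$, and choose unit singular vectors with $Gv=\kappa u$ and $G^Tu=\kappa v$. Put

$$A_1'=A_1\otimes I+vu^T\otimes(\Gamma-\kappa^{-1}I),\qquad c=B_1v\otimes b.$$

The Woodbury formula gives

$$K'^{-1}=K^{-1}\otimes I-(K^{-1}B_1vu^TC_1K^{-1})\otimes(\kappa^{-1}I-\kappa^{-2}\Gamma^{-1}),$$

and hence

$$(C_1\otimes I)K'^{-1}(B_1\otimes I)=(G-\kappa uv^T)\otimes I+uv^T\otimes\Gamma^{-1}.$$

The last expression is an orthogonal direct sum, so its norm is at most $\kappa$. Also $\|A_1'\|\le3$ and $\|K'^{-1}\|\le\Lambda+2\Lambda^4/\kappa\le\Lambda^4$.

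Moreover, $(u^TC_1\otimes I)K'^{-1}c=\Gamma^{-1}b$. A successful output therefore determines $2\gamma^\nu z_\nu$ within $\Lambda^2\varepsilon$. Since $\gamma^\nu\ge\exp(-4\nu/\kappa)\ge\Lambda^2\varepsilon$, it determines $z_\nu$ within $1/2$. A product with $A_1'$ can be simulated in one round, so Lemma 3 finishes the proof. □

**Remark 4** Theorem 2 does not control the second partial condition number of $K'$. For square products both can be controlled, since $U=\Gamma$ and $V=I$ give $\kappa_1\le\kappa$ and $\kappa_2=1$. The same holds with the factors exchanged. For $\varepsilon\le(2\bar\kappa_1\bar\kappa_2)^{-2}$, each count in Corollary 1 is thus optimal over its class, up to logarithmic factors.

For three factors, we give the same hidden chain to all of them. The three results are recombined so that an error made by one factor has little later effect on that same factor. This needs a decomposition of the identity into nilpotent operators. Traces forbid one in finite dimension, but such decompositions are classical in infinite dimension [17, 18]. We use an explicit tridiagonal one.

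Let $e_1,e_2,\dots$ be the standard basis of the finitely supported sequences, and let $X_t=\operatorname{span}\{e_1,\dots,e_t\}$.

**Lemma 4** There are operators $T_1,T_2,T_3$ on these sequences such that

$$T_1+T_2+T_3=I,\qquad T_i^4=0,\qquad T_iX_t\subseteq X_{t+1},\qquad \|T_i|_{X_t}\|\le3t.$$

**Proof.** For $a\ge1$ let $P_a=a(e_a-e_{a+1})(e_a+e_{a+1})^T$, so that $P_a^2=0$. If $a\equiv1,2\pmod4$, put

$$L_a=-a\,e_ae_{a+1}^T,\qquad L_a'=a\,e_{a+1}e_a^T.$$

For the other $a$, interchange these two definitions. Then $\sum_a(P_a+L_a+L_a')$ is diagonal, with entries $a-(a-1)=1$. Set

$$T_1=\sum_{a\text{ odd}}P_a+\sum_{a\text{ even}}L_a,\qquad T_2=\sum_{a\text{ even}}P_a+\sum_{a\text{ odd}}L_a,\qquad T_3=\sum_aL_a'.$$

Group the coordinates by their residues modulo 4. In $T_1$, the terms $P_a$ have disjoint supports and preserve the groups $\{1,2\}$ and $\{3,0\}$. The terms $L_a$ map the second group into the first. So $T_1$ is block triangular with two square-zero diagonal blocks, and $T_1^4=0$. The same argument applies to $T_2$ with the groups $\{0,1\}$ and $\{2,3\}$.

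The operator $T_3$ maps residue 1 into residues 0 and 2, maps these into residue 3, and annihilates residue 3. Thus $T_3^3=0$. Finally, each $T_i$ is tridiagonal, and the entries in its column $a$ have modulus at most $a$. □

**Theorem 3** There is an absolute constant $c_0>0$ such that the following holds for every sufficiently large $\kappa$. There are a vector $b$ and random rectangular factors $A_1,A_2,A_3$, with dimensions depending on $\kappa$, such that:

1. The product $A=A_1A_2A_3$ is always square and nonsingular, and all three partial condition numbers (3) are at most $\kappa$.
2. Any algorithm using at most $c_0\kappa^{1+1/72}$ products with the factors in total returns, with probability at least $9/10$, a vector $x$ with $\|x-A^{-1}b\|>\frac12\|A^{-1}b\|$.

**Proof.** For an even integer $h\ge2$, put

$$p=432h^6,\qquad \beta=3p^3,\qquad d=\beta^4-1,\qquad \tau=\beta^{-1/2}.$$

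We use $\nu=hd$ hidden rotations.

*Step 1: three norms.* Define

$$n_i(z)^2=\sum_{a=0}^3h^{2a}\|T_i^az\|^2.$$

Since $T_i^4=0$, we have $n_i(T_iz)\le n_i(z)/h$. For $z\in X_h$ and $a\le3$, Lemma 4 gives $\|T_i^az\|\le(6h)^a\|z\|$. Hence $\|z\|\le n_i(z)\le p\|z\|$ on $X_h$.

For $1\le t\le h$, let $G_{it}$ be the positive definite operator on $X_t$ with $\|G_{it}z\|=p^in_i(z)$. For $z\in X_{h-1}$ we have $n_j(T_iz)\le p\,n_i(T_iz)\le p\,n_i(z)/h$. It follows that, for $t<t'\le h$,

$$\|G_{jt'}T_iG_{it}^{-1}\|\le\begin{cases}1/h,&j\le i,\\ p^3/h,&j>i.\end{cases} \tag{14}$$

*Step 2: the coupling.* Let $\mathcal P=\bigoplus_{t=1}^hX_t\otimes\mathbb R^D$, and call its summands layers. We define two operators on three copies of $\mathcal P$.

- The known operator $J$ maps layer $t<h$ of copy $i$ to layer $t+1$ of copy $j$ by $G_{j,t+1}T_iG_{it}^{-1}\otimes I$. Its other blocks are zero.
- The orthogonal operator $\Theta$ acts on layer $t$ of each copy as $I\otimes\Theta_t$, where $\Theta_t=O_{td}\cdots O_{(t-1)d+1}$.

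The operator $J\Theta$ is nilpotent. Put

$$H=(I-J\Theta)^{-1}J=\sum_{a\ge0}(J\Theta)^aJ.$$

Because $T_1+T_2+T_3=I$, each sum over an intermediate copy collapses to the identity. The block of $H$ from layer $t$ of copy $i$ to layer $t'>t$ of copy $j$ is therefore

$$G_{jt'}T_iG_{it}^{-1}\otimes\Theta_{t'-1}\cdots\Theta_{t+1}.$$

The block $H_{ji}$ between two copies has fewer than $h$ nonzero block diagonals. So (14) gives

$$\|H_{ji}\|\le1\quad(j\le i),\qquad \|H\|\le\beta,\qquad \|J\|\le\beta. \tag{15}$$

*Step 3: the factors.* For $1\le l\le d$, let $O^{(l)}$ act on layer $t$ of $\mathcal P$ as $I\otimes O_{(t-1)d+l}$. Define $Z$ on $\mathcal P^{d+1}$ by

$$(Zv)_0=v_0,\qquad (Zv)_l=v_l-O^{(l)}v_{l-1}.$$

Put $\mathbf Z=\operatorname{diag}(Z,Z,Z)$. Let $E_0$ and $E_d$ embed $\mathcal P^3$ at positions $0$ and $d$ of the three copies. Forward substitution gives

$$\|\mathbf Z\|\le2,\qquad \|\mathbf Z^{-1}\|\le\beta^4,\qquad \|\mathbf Z^{-1}E_0\|=\|E_d^T\mathbf Z^{-1}\|=\beta^2,\qquad E_d^T\mathbf Z^{-1}E_0=\Theta.$$

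By the Woodbury formula,

$$W:=(\mathbf Z-E_0JE_d^T)^{-1}=\mathbf Z^{-1}+\mathbf Z^{-1}E_0HE_d^T\mathbf Z^{-1}.$$

Together with (15), this yields

$$\|W_{ji}\|\le2\beta^4\quad(j\le i), \tag{16}$$

$$\|\mathbf ZW\|,\ \|E_d^TW\|,\ \|W\mathbf Z\|,\ \|WE_0\|\le2\beta^3. \tag{17}$$

For $r=1,2,3$, let $\hat Z_r$ be block diagonal, with $Z$ on copy $r$ and $\tau I$ on the other two copies. Define

$$A_1=\begin{pmatrix}\hat Z_1&E_0\end{pmatrix},\qquad A_2=\begin{pmatrix}\hat Z_2&0\\0&-\tau^2J\end{pmatrix},\qquad A_3=\begin{pmatrix}\hat Z_3\\E_d^T\end{pmatrix}.$$

Each factor has norm at most 3. Their product is $A=\tau^2(\mathbf Z-E_0JE_d^T)$, so $A^{-1}=\beta W$.

*Step 4: the partial condition numbers.* Fix $r$.

- The product $A_{r+1}\cdots A_3$ has a block row $\tau^{3-r}I$ on each copy $j\le r$, and a block row $\tau^{2-r}Z$ on each copy $j>r$. If $r<3$, it has one more block row, equal to $E_d^T$ or $-\tau^2JE_d^T$.
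- The product $A_1\cdots A_{r-1}$ has a block column $\tau^{r-1}I$ on each copy $i\ge r$, and a block column $\tau^{r-2}Z$ on each copy $i<r$. If $r>1$, it has one more block column, equal to $E_0$ or $-\tau^2E_0J$.

So $A_{r+1}\cdots A_3A^{-1}A_1\cdots A_{r-1}$ has at most $4\times4$ blocks. For $j\le r\le i$, its $(j,i)$ block is exactly $W_{ji}$, which is bounded by (16). Every other block is $\beta$ times a submatrix of a matrix in (17), multiplied by matrices whose norms have product at most 2. Its norm is thus at most $4\beta^4$. Therefore

$$\kappa_r\le3\cdot4\cdot4\beta^4=48\beta^4. \tag{18}$$

*Step 5: the cost of solving.* Let $f\in\mathcal P^3$ equal $G_{i1}e_1\otimes z_0$ in layer 1 of copy $i$, and zero in the other layers. Set $b=\tau^2E_0f$.

In copy $i$, position $l$ and layer $t$, the solution $A^{-1}b$ equals

$$G_{it}e_1\otimes z_{(t-1)d+l}. \tag{19}$$

Indeed, this vector satisfies the equations at positions $l\ge1$ by the definition of $z_a$. It satisfies those at position $0$ because $\sum_iT_ie_1=e_1$. The norm of the block (19) is $p^in_i(e_1)$, which does not depend on $l$ or $t$. So the layers $t>h/2$ carry half of the squared norm of the solution. They involve only the vectors $z_a$ with $a\ge hd/2$.

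A product with any factor needs one product with $Z$, which can be simulated in one round. Suppose an algorithm uses fewer than $hd/2$ products. Write a block (19) as $u\otimes z_a$, where $u$ is known, and let $\hat x$ be the corresponding block of the output. Then

$$\|\hat x-u\otimes z_a\|\ge\|u\|\,\|\hat z-z_a\|,\qquad \hat z=(u^T\otimes I)\hat x/\|u\|^2.$$

Apply Lemma 3 and a union bound over the finitely many blocks with $t>h/2$. For large $D$, with probability at least $9/10$,

$$\|x-A^{-1}b\|^2\ge\frac34\cdot\frac12\,\|A^{-1}b\|^2>\frac14\|A^{-1}b\|^2.$$

Finally, the bound (18) is a constant times $h^{72}$. Choose the largest even $h$ for which it is at most $\kappa$. Then $h=\Omega(\kappa^{1/72})$ and $d=\Omega(\kappa)$, so $hd/2>c_0\kappa^{1+1/72}$ for a suitable $c_0$. □

**Remark 5** In this construction $\|A^{-1}\|\le2\beta^6$, so the logarithm of the overall condition number is $O(\log\kappa)$. Logarithmic factors like those in (12) cannot account for the gap, and Theorem 1 has no analogue for three blocks. If any one factor is treated as known, Theorem 1 applies to the other two. The obstruction therefore involves all three factors together.

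## 5. Conclusion

For nonsingular systems that depend linearly on two black-box matrices, the SWI method uses each matrix in proportion to its own partial condition number, up to logarithmic factors and given upper bounds on the conditioning. This extends the additive cost of interlacing beyond the cases where the subsystems can be solved one after the other, and it needs no convexity. For three rectangular factors in large dimension, no algorithm has the corresponding guarantee.

The analysis assumes exact arithmetic, and neither the logarithmic factors nor the exponent $1/72$ has been optimized. It remains open to find the exact exponent for three factors, and to decide whether the factor $\log^2\Lambda$ in (12) can be removed.
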